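# A Short Proof of the Stable Rank Condition for Permutation Recovery in Shuffled Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear regression with shuffled labels, the pairing of inputs and responses can be restored by linear assignment once the regression parameter is given. The main theorem of Slawski, Rahmani and Li guarantees success when the signal-to-noise ratio exceeds a threshold governed by the stable rank of that parameter. Its proof combines a uniform bound on the noise with a bound on the minimum separation of the data, the latter imported from convex geometry. We give a self-contained proof that needs neither. It uses one union bound, the normal tail bound, a one-dimensional Gaussian integral, and the inequality $e^u\le 1+ue^u$. The theorem is obtained for all values of its parameters, with a smaller failure probability and with both of its unspecified constants replaced by one.

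## 1 INTRODUCTION

Consider inputs $\mathbf{x}_1,\dots,\mathbf{x}_n\in\mathbb{R}^d$ and responses $\mathbf{y}_1,\dots,\mathbf{y}_n\in\mathbb{R}^m$ that have been stored in different orders. If the responses are scalar, restoring the pairing requires a signal-to-noise ratio that is polynomial in $n$ [5]. Slawski, Rahmani and Li [8] showed that the exponent decreases in inverse proportion to the stable rank of the regression parameter. This paper gives a simpler proof of their theorem.

**Model and Problem Statement.**
Let $n\ge2$, $\sigma>0$, and

$$\mathbf{Y}=\mathbf{\Pi}^*\mathbf{X}\mathbf{B}^*+\sigma\mathbf{E}.\tag{1}$$

The matrices $\mathbf{X}\in\mathbb{R}^{n\times d}$ and $\mathbf{E}\in\mathbb{R}^{n\times m}$ are independent and have i.i.d. $N(0,1)$ entries. The rows of $\mathbf{X},\mathbf{Y},\mathbf{E}$ are $\mathbf{x}_i^\top,\mathbf{y}_i^\top,\boldsymbol{\epsilon}_i^\top$. The unknown $\mathbf{\Pi}^*$ is an arbitrary fixed element of the set $\mathcal{P}_n$ of permutation matrices. As in Theorem 1 of [8], the parameter $\mathbf{B}^*\in\mathbb{R}^{d\times m}\setminus\{\mathbf 0\}$ is given. Let $\mathcal{R}$ be the event that $\mathbf{\Pi}^*$ is the unique solution of

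$$\min_{\mathbf{\Pi}\in\mathcal{P}_n}\|\mathbf{Y}-\mathbf{\Pi}\mathbf{X}\mathbf{B}^*\|_F^2,\tag{2}$$

and put

$$\mathtt{SNR}=\frac{\|\mathbf{B}^*\|_F^2}{\sigma^2},\qquad r=\operatorname{srank}(\mathbf{B}^*)=\frac{\|\mathbf{B}^*\|_F^2}{\|\mathbf{B}^*\|_{\mathrm{op}}^2}.$$

The theorem in [8] asserts that for $\epsilon>0$ and $\delta\in(0,1)$,

$$\mathtt{SNR}>16\log\Big(\frac{n}{2\delta}\Big)\max\Big\{\alpha_0^{-2},\,n^{\frac{4(1+\epsilon)}{\kappa r}}\Big\}\quad\Longrightarrow\quad\mathbf{P}(\mathcal{R})\ge1-n^{-\epsilon}-\delta.\tag{3}$$

The constants $\alpha_0\in(0,1)$ and $\kappa>0$ are not given numerically. They are universal constants for which the minimum separation $\gamma=\min_{i<j}\|\mathbf{B}^{*\top}(\mathbf{x}_i-\mathbf{x}_j)\|_2$ obeys

$$\mathbf{P}\big(\gamma\le\alpha\|\mathbf{B}^*\|_F\big)\le\frac{n^2}{2}\,\alpha^{\kappa r}\quad\text{for all }n,d,m,\mathbf{B}^*\text{ and all }\alpha\in(0,\alpha_0).\tag{4}$$

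Call such a pair $(\alpha_0,\kappa)$ *admissible*. Our goal is to prove (3) for every admissible pair.

**Main Challenges.**
The proof in [8] compares the largest noise projection with the smallest distance $\gamma$. It therefore controls two extremes separately, and most of the work lies in (4), which is deduced from a small ball inequality of Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann [4]. The difficulty is that the singular values of $\mathbf{B}^*$ are arbitrary, and that one estimate has to cover both $r=1$ and $r\gg\log n$.

**Proposed Approach and Contributions.**
We average the probability of a single wrong match over $\mathbf{X}$ before taking a union bound, so that neither extreme appears. The result is a product over the singular values of $\mathbf{B}^*$. Our contribution is the observation that $e^u\le1+ue^u$, applied to each factor, turns this product into condition (3). That line takes the place of the small ball inequality, and it treats all stable ranks at once. It also shows that (3) holds with $\alpha_0=\kappa=1$.

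**Related Work.**
The later stable rank guarantees in [7] and [10, Theorem 4] also pass through the minimum separation and the inequality of [4].

A second line of work sums over all competing permutations or cycles. Dai, Cullina and Kiyavash [1] show, in the present notation, that recovery succeeds with high probability if $\log\det(I+\mathbf{B}^{*\top}\mathbf{B}^*/\sigma^2)-4\log n\to\infty$. This is asymptotically sharper than (3), but it requires a cycle decomposition and estimates of circulant determinants. Kunisky and Niles-Weed [3] treat $\mathbf{B}^*=I_d$ through the spectra of cycle graphs. Schwengber and Oliveira [6, Theorem 1.8] combine cycles with the Hanson–Wright inequality for sub-Gaussian data with $r\gg\log n$.

The first two steps of our proof are known techniques. The reduction to nearest neighbors is the one used in [8]. Integrating a conditional Gaussian tail bound is the classical way to bound pairwise errors on fading channels [9], and it is used for matching in [2, Theorem 3.12] and [3, Proposition 3.1]. The closest precedent for these two steps is [3, Appendix A.1], which studies nearest neighbor matching for $\mathbf{B}^*=I_d$.

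## 2 APPROACH: AVERAGING THE PAIRWISE ERROR

Let $s_1,s_2,\dots$ be the non-zero singular values of $\mathbf{B}^*$, and set $w_k=s_k^2/\|\mathbf{B}^*\|_F^2$. By the definition of $r$,

$$\sum_k w_k=1,\qquad 0<w_k\le 1/r.\tag{5}$$

Apart from (5), we use three scalar facts. For $g\sim N(0,1)$ and $u\ge0$,

$$\text{(a)}\ \ \mathbf{P}(g\ge u)\le\tfrac12e^{-u^2/2},\qquad\text{(b)}\ \ \mathbb{E}\,e^{-ug^2}=(1+2u)^{-1/2},\qquad\text{(c)}\ \ e^u\le1+ue^u.$$

For (a), integrate $\varphi(u+v)\le e^{-u^2/2}\varphi(v)$ over $v\ge0$, where $\varphi$ is the density of $g$. Fact (b) is a change of scale in $\int\varphi=1$. Fact (c) is $1-u\le e^{-u}$ multiplied by $e^u$.

**Rationale.**
By (a) and (b), the $k$-th singular direction contributes a factor $(1+w_k\mathtt{SNR}/2)^{-1/2}$ to the bound for a wrong match. To make the product at most $e^{-t}$, we ask each direction for its share $e^{-tw_k}$. By (c), it delivers this share once $\mathtt{SNR}\ge4te^{2tw_k}$. The most demanding direction has $w_k=1/r$, which explains why the stable rank enters.

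## 3 PERMUTATION RECOVERY

The argument is most easily stated with a single free parameter. All proofs are in the Appendix.

**Theorem 1.** *Let $t>0$. If $\mathtt{SNR}\ge4te^{2t/r}$, then $\mathbf{P}(\mathcal{R}^c)\le\binom n2e^{-t}$.*

One choice of $t$ gives the theorem of [8], in a stronger form.

**Corollary 1.** *Let $\epsilon>0$ and $\delta\in(0,1)$. If*

$$\mathtt{SNR}\ge16\log\Big(\frac{n}{2\delta}\Big)\,n^{4(1+\epsilon)/r},\tag{6}$$

*then $\mathbf{P}(\mathcal{R})\ge1-\max\{\delta^4,n^{-2\epsilon}\}$. In particular, (3) holds for all $\alpha_0,\kappa\in(0,1]$, and this range includes every admissible pair.*

The number $4$ in the exponent of (6) cannot be lowered. For $\mathbf{B}^*=I_r$ with $r$ fixed, (2) fails with high probability when $n^{2/r}\ll\mathtt{SNR}\ll n^{4/r}$ [3, Theorem 1.1]. At the other end, for $r\gg\log n$, Theorem 1 gives recovery with high probability when $\mathtt{SNR}\ge(8+\eta)\log n$ for a fixed $\eta>0$. This is within a factor of two of the condition that [3, Theorem 1.3] obtains for $\mathbf{B}^*=I_r$ by counting cycles.

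**Minimum separation.**
Our recovery guarantee does not rely on any lower bound for $\gamma$. The same computation nevertheless yields one, so that even the existence of admissible constants needs no appeal to [4].

**Proposition 1.** *The pair $(\alpha_0,1/2)$ is admissible for every $\alpha_0\in(0,1)$.*

## 4 CONCLUSION

The stable rank condition of [8] follows from the average probability of one wrong match and one scalar inequality. The proof needs no minimum separation, no small ball inequality and no enumeration of cycles, and it gives explicit constants for every $n\ge2$. Like the original theorem, it concerns a given $\mathbf{B}^*$. For the sharper asymptotic thresholds, the longer arguments of [1, 3] remain the appropriate tools.

## Appendix

**Proof of Theorem 1.** Permuting the rows of $\mathbf{Y}$ and $\mathbf{E}$, we may assume $\mathbf{\Pi}^*=I$. For $i\ne j$ let $\boldsymbol{\Delta}_{ij}=\mathbf{B}^{*\top}(\mathbf{x}_j-\mathbf{x}_i)/\sigma$, which is non-zero almost surely.

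*Step 1.* If $\mathcal{R}$ fails, then some $\mathbf{y}_i$ is at least as close to some $\mathbf{B}^{*\top}\mathbf{x}_j$, $j\neq i$, as it is to $\mathbf{B}^{*\top}\mathbf{x}_i$. This means $\|\boldsymbol{\epsilon}_i-\boldsymbol{\Delta}_{ij}\|_2\le\|\boldsymbol{\epsilon}_i\|_2$, that is, $\langle\boldsymbol{\epsilon}_i,\boldsymbol{\Delta}_{ij}\rangle\ge\|\boldsymbol{\Delta}_{ij}\|_2^2/2$. Given $\mathbf{X}$, this has probability $\mathbf{P}(g\ge u)$ with $u=\|\boldsymbol{\Delta}_{ij}\|_2/2$. By (a) and a union bound over the $n(n-1)$ ordered pairs,

$$\mathbf{P}(\mathcal{R}^c)\le\binom n2\,\mathbb{E}\,e^{-\|\boldsymbol{\Delta}_{12}\|_2^2/8}.$$

*Step 2.* Since $\mathbf{x}_2-\mathbf{x}_1\sim N(0,2I_d)$, the singular value decomposition of $\mathbf{B}^*$ gives $\|\boldsymbol{\Delta}_{12}\|_2^2=2\,\mathtt{SNR}\sum_kw_kg_k^2$ with independent $g_k\sim N(0,1)$. By (b),

$$\mathbb{E}\,e^{-\|\boldsymbol{\Delta}_{12}\|_2^2/8}=\prod_k\big(1+w_k\mathtt{SNR}/2\big)^{-1/2}.\tag{7}$$

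*Step 3.* The hypothesis, the bound $w_k\le1/r$, and (c) give

$$1+w_k\mathtt{SNR}/2\ \ge\ 1+2tw_ke^{2tw_k}\ \ge\ e^{2tw_k}.$$

Hence (7) is at most $\prod_ke^{-tw_k}=e^{-t}$. ∎

**Proof of Corollary 1.** Take $t=\min\{4\log(n/(2\delta)),\ 2(1+\epsilon)\log n\}>0$. Then (6) implies $\mathtt{SNR}\ge4te^{2t/r}$. Since $n-1\le(n/2)^2$ and $n\ge2$, we have $\binom n2\le(n/2)^4$. Theorem 1 therefore yields

$$\mathbf{P}(\mathcal{R}^c)\le\binom n2\max\Big\{\Big(\frac{2\delta}{n}\Big)^4,\ n^{-2-2\epsilon}\Big\}\le\max\{\delta^4,n^{-2\epsilon}\}\le\delta+n^{-\epsilon}.$$

For $\kappa\le1$ the hypothesis of (3) implies (6), so (3) follows.

Finally, every admissible pair has $\kappa\le1$. For $n=2$, $d=m=1$ and $\mathbf{B}^*=1$, condition (4) reads $\mathbf{P}(\sqrt2\,|g|\le\alpha)\le2\alpha^\kappa$, and the left side is asymptotic to $\alpha/\sqrt\pi$ as $\alpha\to0$. ∎

**Proof of Proposition 1.** Fix $\alpha\in(0,1)$ and let $t=r\log(1/\alpha)$. As $\gamma$ does not depend on $\sigma$, we may choose $\sigma$ so that $\mathtt{SNR}=4te^{2t/r}=4t/\alpha^2$. Markov's inequality and Steps 2 and 3 above give

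$$\mathbf{P}\big(\|\mathbf{B}^{*\top}(\mathbf{x}_2-\mathbf{x}_1)\|_2\le\alpha\|\mathbf{B}^*\|_F\big)=\mathbf{P}\big(e^{-\|\boldsymbol{\Delta}_{12}\|_2^2/8}\ge e^{-t/2}\big)\le e^{t/2}e^{-t}=\alpha^{r/2}.$$

Summing over the $\binom n2\le n^2/2$ pairs proves (4) with $\kappa=1/2$. ∎
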